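\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\newenvironment{proof}{\noindent{\bf\em Proof:}\ }{\hspace*{\fill}$\blacksquare$\par\medskip}

\newcommand{\real}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\ima}{\operatorname{im}}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\defi}{\stackrel{\text{\tiny def}}{=}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
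\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Xmax}{X^{\max}}
\newcommand{\Xmin}{X^{\min}}

\begin{document}

\title{The Generalized Riccati Equation with Stationary Ergodic Coefficients:
Order Reduction and Structure of the Stationary Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We describe the stationary solutions of the constrained generalized discrete-time Riccati equation whose coefficients form a stationary ergodic process with positive semidefinite Popov matrix. Three results need no invertibility, moment or controllability assumption. First, every symmetric solution splits into an explicit common term and a solution of a regular equation of deterministic order $d$. Second, one random linear fractional map puts the symmetric solutions in bijection with the common solutions of finitely many algebraic Riccati equations of order $d$ with {\em constant} coefficients. Third, one formula gives all positive semidefinite solutions. For null controllable systems, the ordered sets that occur as solution sets are exactly the lattices of invariant subspaces of real matrix algebras. Under a logarithmic moment condition, we give necessary and sufficient conditions for a positive semidefinite solution to exist, and for the Riccati recursion to forget positive definite terminal conditions.
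\end{abstract}

\section{Introduction}

Let $(A_t,B_t,Q_t,S_t,R_t)$, $t\in\mathbb{Z}$, be a stationary ergodic sequence with $A_t,Q_t\in\real^{n\times n}$, $B_t,S_t\in\real^{n\times m}$ and $R_t\in\real^{m\times m}$. We study the relations
\begin{gather}
X_t=A_t\T X_{t+1}A_t-(A_t\T X_{t+1}B_t+S_t)(R_t+B_t\T X_{t+1}B_t)^\dagger(B_t\T X_{t+1}A_t+S_t\T)+Q_t,\label{gre}\\
\ker(R_t+B_t\T X_{t+1}B_t)\subseteq\ker(A_t\T X_{t+1}B_t+S_t),\label{ker}
\end{gather}
in which $\dagger$ is the Moore--Penrose inverse. Our standing assumption is that the Popov matrix satisfies
\begin{equation}\label{popov}
\Pi_t\defi\begin{bmatrix}Q_t&S_t\\ S_t\T&R_t\end{bmatrix}=\Pi_t\T\ge0 .
\end{equation}
The unknown is a sequence of symmetric matrices $X_t$, stationary jointly with the coefficients. These relations govern LQ control in a random environment. After transposition and time reversal, they govern Kalman filtering with random parameters, lost measurements and singular noise. When nothing depends on $t$, they form the constrained generalized discrete-time algebraic Riccati equation (CGDARE). Periodic and quasi-periodic equations are further special cases.

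For constant coefficients, much is known about the whole set of solutions. Ntogramatzidis and Ferrante \cite{NF15}, extending \cite{F04}, showed that all solutions of a CGDARE share an explicit addend, and that what remains solves a Stein equation or a regular Riccati equation with non-singular closed loop. Related reductions of the difference equation go back to the invariant and predictable directions of \cite{BRS70,GK73}; see also \cite{FN13b}. For regular controllable equations, the solutions are parameterized by the invariant subspaces of one matrix \cite{Wi71,Co74,Sh83,RT93}, and there is a periodic counterpart \cite{Sh85}. Wimmer \cite{Wim96} described the positive semidefinite solutions without controllability.

For random coefficients, attention has centred on one distinguished solution. Bougerol \cite{B93} proved that there is an attracting positive definite stationary solution when $A_t$ and $R_t$ are invertible, logarithmic moments are finite, and weak forms of controllability and observability hold. Almost sure stabilizability is treated in \cite{B95}, lost measurements in \cite{KSM12}, and filters without process noise in \cite{Bo17}. For disconjugate Hamiltonian systems and twist maps, two extremal solutions are known as principal solutions or Green bundles \cite{JONNF16,Ar12}. To our knowledge, the full set of stationary solutions has not been described, even in the regular case.

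The goal of this paper is to give such a description. The results are as follows.
\begin{description}
\item{\bf (a)} Under (\ref{popov}) alone, the equation reduces to a regular one whose order $d$ is deterministic (Theorem \ref{th1}).
\item{\bf (b)} Under (\ref{popov}) alone, the equation is equivalent to a finite system of algebraic Riccati equations of order $d$ with constant coefficients (Theorem \ref{th2}). So the solutions, which are functions on an arbitrary probability space, form a finite-dimensional real algebraic set. The proof does not provide an algorithm for finding the constant equations.
\item{\bf (c)} An explicit formula gives all solutions comparable with a given one (Theorem \ref{th3}). It yields all positive semidefinite solutions under (\ref{popov}) alone, and all symmetric solutions under stabilizability.
\item{\bf (d)} Under null controllability, the solutions form the lattice of invariant subspaces of a matrix algebra. Every such lattice occurs, already for independent coefficients with finitely many values (Theorem \ref{th4}).
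\item{\bf (e)} Under stabilizability, the maximal solution attracts positive definite terminal conditions in probability (Theorem \ref{th5}). If the coefficients have a logarithmic moment, two Lyapunov exponents decide exactly when a positive semidefinite solution exists and when positive definite terminal conditions are forgotten almost surely (Theorem \ref{th6}).
\end{description}

It is natural to try to replace the eigenvalues of the classical theory by Lyapunov exponents. This cannot give the classification. The reduced equation need not have finite moments, and in Example \ref{ex2}, where the data are bounded and controllable, the maximal solution has an exponentially unstable closed loop. We rely instead on the fact that a stationary quantity which is monotone in time is constant. We apply it to dimensions and to indices of quadratic forms, and combine it with Zimmer's algebraic hull \cite{Zi84}.

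\section{Problem formulation and preliminaries}

Let $\theta$ be an invertible, ergodic, measure-preserving transformation of a probability space $\Omega$. A {\em random} matrix or subspace is a measurable function on $\Omega$.\footnote{A subspace is identified with its orthogonal projector. Kernels, images, sums, intersections and monotone limits preserve measurability, and random subspaces have random orthonormal bases.} We write $M_t\defi M\circ\theta^t$ and $M'\defi M_1$; a prime always means ``one step later''. Relations between random objects hold almost surely. The data are a random triple $\Sigma=(A,B;\Pi)$ with $\Pi\ge0$. A {\em solution} is a random symmetric matrix $X$ that satisfies (\ref{gre}--\ref{ker}). The space $\Omega$ may carry more information than the coefficients, so every jointly stationary ergodic pair $(\Sigma_t,X_t)$ is covered.

We use the matrices
\begin{gather*}
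R_X\defi R+B\T X'B,\qquad S_X\defi A\T X'B+S,\qquad K_X\defi R_X^\dagger S_X\T,\\
\Pi_X\defi\Pi+[\,A\;\;B\,]\T X'[\,A\;\;B\,]-\diag(X,0).
\end{gather*}
A {\em trajectory} satisfies $x_{t+1}=A_tx_t+B_tu_t$. With $z_t=(x_t,u_t)$, its cost is $J_N\defi\sum_{0\le t<N}z_t\T\Pi_tz_t$, where $N\le\infty$. For finite $N$ and any random symmetric $X$,
\begin{equation}\label{tele}
J_N+x_N\T X_Nx_N-x_0\T Xx_0=\sum_{0\le t<N}z_t\T(\Pi_X)_t\,z_t .
\end{equation}

If $X'$ is replaced by a matrix $P\ge0$, then (\ref{ker}) is automatic, and we denote the right-hand side of (\ref{gre}) at $t=0$ by $\cR(P)$. Let $\cR^N\defi\cR_0\circ\dots\circ\cR_{N-1}$. Dynamic programming gives \cite{RS71}
\begin{equation}\label{value}
x_0\T\cR^N(P)\,x_0=\min_u\,\big(J_N+x_N\T Px_N\big).
\end{equation}
In filtering, $\cR^N(P)$ is the present error covariance of a filter started $N$ steps ago with covariance $P$.

By (\ref{value}), $\cR^N$ is monotone and concave, and $\cR^N(0)$ is non-decreasing in $N$. Moreover, $\cR$ is continuous along bounded monotone sequences of positive semidefinite matrices. For decreasing sequences this is an exchange of infima. For increasing ones, $\ker(R+B\T PB)$ is eventually constant and equal to the kernel of the limit, so the pseudo-inverses converge, as in \cite{FN13a}.

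Let $\cC$ be the subspace of states $x_0$ that can be steered to zero in finite time, and let $\cV\defi\bigcap_N\ker\cR^N(0)$. We call $\Sigma$
\begin{itemize}
\item {\em null controllable} if $\cC=\real^n$;
\item {\em stabilizable} if every $x_0$ starts a trajectory with $J_\infty+\sum_{t\ge0}|x_t|^2<\infty$.
\end{itemize}
Both properties are required almost surely, with no uniformity in $\omega$. The first implies the second.

\section{Mathematical preliminaries}

Write $(x,p)\to(x',p')$ if there is an input $u$ with
\begin{equation}\label{arrow}
x'=Ax+Bu,\qquad\begin{bmatrix}p\\0\end{bmatrix}=\Pi\begin{bmatrix}x\\u\end{bmatrix}+\begin{bmatrix}A\T\\B\T\end{bmatrix}p'.
\end{equation}
The first lemma is pointwise linear algebra. In it, $X$ and $X'$ are any two symmetric matrices.

\begin{lemma}\label{lem1}
The following statements are equivalent:
\begin{description}
\item{\bf (i)} the pair $(X,X')$ satisfies (\ref{gre}--\ref{ker});
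\item{\bf (ii)} for every $x$ there is $u$ with $(x,u)\in\ker\Pi_X$;
\item{\bf (iii)} for every $x$ there is $x'$ with $(x,Xx)\to(x',X'x')$.
\end{description}
If they hold, then
\begin{equation}\label{fact}
\Pi_X=[\,K_X\;\;I\,]\T R_X\,[\,K_X\;\;I\,],
\end{equation}
and $(x,p)\to(x',X'x')$ implies $p=Xx$.
\end{lemma}
\begin{proof}
Condition (\ref{ker}) gives $S_X\T=R_XK_X$. Equation (\ref{gre}) then says that the upper left block of $\Pi_X$ is $K_X\T R_XK_X$. So (i) implies (\ref{fact}), and (\ref{fact}) implies (ii).

If (ii) holds, there is a matrix $K$ with $(x,-Kx)\in\ker\Pi_X$ for all $x$. Then $S_X\T=R_XK$, which gives (\ref{ker}). The upper left block of $\Pi_X$ is $K\T R_XK=S_XR_X^\dagger S_X\T$, which is (\ref{gre}).

For $p'=X'x'$, the second relation in (\ref{arrow}) says that $\Pi_X$ maps $(x,u)$ to $(p-Xx,0)$. Hence (ii) and (iii) are equivalent. By (\ref{fact}), the upper block row of $\Pi_X$ is $K_X\T$ times the lower one, which gives the last claim.
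\end{proof}

Given a random invertible matrix $M$, we call a random subspace $\cE$ {\em $M$-invariant} if $M\cE=\cE'$. The next lemma also holds with $\theta^{-1}$ in place of $\theta$.

\begin{lemma}\label{lem2}
\begin{description}
\item{\bf (i)} A real random variable with $f\le f'$ is constant. In particular, if $M$ is invertible, either of the inclusions $M\cE\subseteq\cE'$ and $M\cE\supseteq\cE'$ implies that $\cE$ is $M$-invariant and has constant dimension.
\item{\bf (ii)} Let $\cE$ carry a random norm, and let $M:\cE\to\cE'$ be a random linear map of norm at most $1$. Suppose that every non-zero vector is strictly shortened by some $M^{(N)}\defi M_{N-1}\cdots M_0$. Then the operator norm of $M^{(N)}$, for these norms, tends to zero exponentially.
\end{description}
\end{lemma}
\begin{proof}
(i) The variables $\arctan f\le\arctan f'$ have the same mean. So $f=f'$, and ergodicity applies. For the second claim take $f=\pm\dim\cE$.

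(ii) The unit vectors not shortened by $M^{(N)}$ form a decreasing sequence of compact sets with empty intersection. So $\|M^{(N)}\|<1$ for some random $N$. Hence there are deterministic $\ell$ and $\rho<1$ such that $\|M^{(\ell)}\|\le\rho$ with positive probability. By Birkhoff's theorem there is $\kappa>0$ such that, for large $N$, the interval $[0,N)$ contains at least $\kappa N$ disjoint windows of length $\ell$ that start at a visit to this event. Thus $\|M^{(N)}\|\le\rho^{\kappa N}$.
\end{proof}

The last lemma is a standard property of Zimmer's algebraic hull \cite[Sections 5.2 and 9.2]{Zi84}. We recall the argument.

\begin{lemma}\label{lem3}
Let $M$ be a random element of a Zariski-closed subgroup $\mathsf G$ of $GL_k(\real)$. There are a subgroup $\mathsf H\subseteq\mathsf G$ and a random $C\in\mathsf G$ such that $(C')^{-1}MC\in\mathsf H$, and $L\mapsto CL$ is a bijection from the $\mathsf H$-invariant subspaces of $\real^k$ onto the $M$-invariant random subspaces.
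\end{lemma}
\begin{proof}
By the descending chain condition, there is a minimal Zariski-closed subgroup $\mathsf H\subseteq\mathsf G$ such that $(C')^{-1}MC\in\mathsf H$ for some random $C\in\mathsf G$. Only surjectivity needs proof.

Let $\cE$ be $M$-invariant. The $\mathsf H$-orbit of $C^{-1}\cE$ in the Grassmannian is unchanged by $\theta$. Orbits of real algebraic groups are locally closed \cite[Section 3.1]{Zi84}, so countably many invariant open sets separate them. By ergodicity, $C^{-1}\cE$ lies in a single orbit $\mathsf HL$. A Borel section of the orbit map gives a random $g\in\mathsf H$ with $C^{-1}\cE=gL$. Then $Cg$ conjugates $M$ into the stabilizer of $L$ in $\mathsf H$. By minimality this stabilizer is $\mathsf H$, and so $\cE=CL$.
\end{proof}

\section{Main results}

\subsection{Reduction to a regular equation}

The reduction in \cite{NF15} removes one kernel at a time and stops within $n$ steps. Here there is no such bound, so we remove all the determined directions at once.

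\begin{theorem}\label{th1}
The rank of $\cR^N(I)-\cR^N(0)$ is non-increasing in $N$, and its limit $d$ is deterministic. Let $\tau$ be the first $N\ge0$ at which the rank equals $d$. Let $X^\circ\defi\cR^\tau(0)$, and let $V\in\real^{n\times d}$ be an orthonormal basis matrix of $\ima(\cR^\tau(I)-\cR^\tau(0))$. There are a random matrix $U$ with orthonormal columns and a random triple $\bar\Sigma=(\bar A,\bar B;\bar\Pi)$ of order $d$, with $\bar\Pi\ge0$ and a random number of inputs, such that:
\begin{description}
\item{\bf (i)} $\bar R$ and $F\defi\bar A-\bar B\bar R^{-1}\bar S\T$ are non-singular;
\item{\bf (ii)} the solutions for $\Sigma$ are exactly the matrices
\begin{equation}\label{split}
X=X^\circ+V\Delta V\T,
\end{equation}
where $\Delta$ is a solution for $\bar\Sigma$; moreover, $X\ge0$ if and only if $\Delta\ge0$;
\item{\bf (iii)} for every solution, $\bar R_\Delta>0$, the closed-loop matrix $\bar A-\bar B\bar K_\Delta$ is non-singular, and $R_X=U\bar R_\Delta U\T$. In particular, $\Pi_X\ge0$ and $\ker R_X$ does not depend on $X$.
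\end{description}
\end{theorem}
\begin{proof}
{\em Step 1: the common part.} Let $\cK^N$ be the subspace of pairs $(x_0,p_0)$ that start a chain
\[
(x_0,p_0)\to(x_1,p_1)\to\dots\to(x_N,p_N)=(0,0),
\]
where the arrow leaving time $t$ is taken for $\Sigma_t$. Apply Lemma \ref{lem1} backwards along the chain. It gives $p_0=X_0x_0$ for every sequence $X_0,\dots,X_N$ that satisfies (\ref{gre}--\ref{ker}). Hence $\cK^N$ is the graph of $\cR^N(0)$ over a subspace $\cD^N$, and every solution agrees with $\cR^N(0)$ on $\cD^N$.

Chains with $p_N=0$ are the first-order conditions for minimizing the convex function $J_N$. So $x_0\in\cD^N$ if and only if some minimizer of $J_N$ has $x_N=0$. By (\ref{value}), this means that
\[
\cD^N=\ker\big(\cR^N(I)-\cR^N(0)\big).
\]
The subspaces $\cK^N$ increase with $N$, since $(0,0)\to(0,0)$. So the rank decreases to a limit $d$, which for now is random. Put $\cK\defi\cK^\tau=\bigcup_N\cK^N$ and $\cD\defi\cD^\tau=\ker V\T$. Every solution has the form (\ref{split}) with $\Delta$ symmetric.

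The subspace $\cK^{N+1}$ is the preimage of $(\cK^N)'$ under the arrow. Hence $\cK$ is the preimage of $\cK'$, and $\tau\le\tau'+1$. It follows that $X^\circ\le\cR^{\tau'+1}(0)=\cR((X^\circ)')$. By (\ref{value}), this says that $\Pi_{X^\circ}\ge0$.

{\em Step 2: the reduced triple.} Let
\[
\cM\defi\{(x,u):\ Ax+Bu\in\cD',\ \ S_{X^\circ}\T x+R_{X^\circ}u=0\},\qquad\cU\defi\{u:(0,u)\in\cM\}.
\]
A pair $(x,p)$ lies in $\cK$ exactly when, for some $u$, we have $Ax+Bu\in\cD'$ and $\Pi_{X^\circ}$ maps $(x,u)$ to $(p-X^\circ x,0)$. Since $\cK$ is the graph of $X^\circ$ over $\cD$, we conclude that
\begin{equation}\label{Mfacts}
\{x:(x,u)\in\cM\text{ for some }u\}=\cD,\qquad\Pi_{X^\circ}\cM=\{0\}.
\end{equation}
Let $U$ be an orthonormal basis matrix of $\cU^\perp$, and let $\Theta\defi\diag(V,U)$. By (\ref{Mfacts}), $\real^{n+m}=\ima\Theta\oplus\cM$. Define
\[
[\,\bar A\;\;\bar B\,]\defi(V')\T[\,A\;\;B\,]\,\Theta,\qquad\bar\Pi\defi\Theta\T\Pi_{X^\circ}\Theta\ge0 .
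\]

We claim that $\left[\begin{smallmatrix}\bar A&\bar B\\ \bar S\T&\bar R\end{smallmatrix}\right]$ is injective. Let $(\xi,v)$ be in its kernel, and put $(x,u)=(V\xi,Uv)$. Then $Ax+Bu\in\cD'$, and $S_{X^\circ}\T x+R_{X^\circ}u$ is orthogonal to $\ima U$. This vector is also orthogonal to $\cU$, because the symmetric matrix $\Pi_{X^\circ}$ annihilates $\{0\}\times\cU$. So $(x,u)\in\cM\cap\ima\Theta=\{0\}$, as claimed.

Comparing the numbers of rows and columns gives $d\le d'$. By Lemma \ref{lem2}, $d$ is deterministic. The matrix is therefore square and invertible. In particular, $[\,\bar S\T\;\bar R\,]$ has independent rows. Since $\bar\Pi\ge0$ gives $\ker\bar R\subseteq\ker\bar S$, we get $\bar R>0$. The Schur complement $F$ is then invertible, which proves (i).

{\em Step 3: equivalence.} Let $X$ be given by (\ref{split}) with any random symmetric $\Delta$. By (\ref{Mfacts}), $\Pi_X\cM=\{0\}$. Also $\Theta\T\Pi_X\Theta=\bar\Pi_\Delta$. Hence
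\[
\ker\Pi_X=\Theta\ker\bar\Pi_\Delta\oplus\cM,\qquad R_X=U\bar R_\Delta U\T .
\]
By Lemma \ref{lem1}(ii) and (\ref{Mfacts}), $X$ is a solution for $\Sigma$ if and only if $\Delta$ is a solution for $\bar\Sigma$. A solution $X\ge0$ satisfies $X=\cR^\tau(X_\tau)\ge X^\circ$, so $\Delta\ge0$. The converse is clear, and (ii) follows.

{\em Step 4: regularity.} Put $G\defi\bar B\bar R^{-1}\bar B\T\ge0$ and $H\defi\bar Q-\bar S\bar R^{-1}\bar S\T\ge0$. After eliminating the input, the arrow for $\bar\Sigma$ reads
\begin{equation}\label{ham}
\xi'=F\xi-G\pi',\qquad\pi=H\xi+F\T\pi'.
\end{equation}
Equivalently, $(\xi',\pi')$ is the image of $(\xi,\pi)$ under the symplectic matrix
\[
\Phi\defi\begin{bmatrix}I&-G\\0&I\end{bmatrix}\begin{bmatrix}F&0\\0&F^{-\top}\end{bmatrix}\begin{bmatrix}I&0\\-H&I\end{bmatrix}.
\]
Write $\gr\Delta\defi\{(\xi,\Delta\xi):\xi\in\real^d\}$. By Lemma \ref{lem1}(iii),
\begin{equation}\label{graph}
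\Delta\text{ is a solution for }\bar\Sigma\iff\gr\Delta\text{ is $\Phi$-invariant}.
\end{equation}
In that case the equation $(I+G\Delta')\xi'=F\xi$ is solvable for every $\xi$, so $I+G\Delta'$ is invertible. Hence $\det\bar R_\Delta=\det\bar R\,\det(I+G\Delta')\ne0$, and the closed-loop matrix $(I+G\Delta')^{-1}F$ is invertible.

Let $\iota$ be the number of negative eigenvalues of $\bar R_\Delta$. Apply (\ref{tele}) and (\ref{fact}) to $\bar\Sigma$, with $\xi_0=0$ and inputs $v_t$:
\[
\bar J_N+\xi_N\T\Delta_N\xi_N=\sum_{0\le t<N}w_t\T(\bar R_\Delta)_t\,w_t,\qquad w_t=v_t+(\bar K_\Delta)_t\,\xi_t .
\]
The map $v\mapsto w$ is triangular and invertible. The left-hand side is non-negative on the subspace $\xi_N=0$, whose codimension is at most $d$. So $\iota_0+\dots+\iota_{N-1}\le d$ for every $N$. Taking expectations gives $\iota=0$. Together with (\ref{fact}), this proves (iii).
\end{proof}

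\begin{remark}{\em
When $\Omega$ is a single point, Theorem \ref{th1} recovers the three outcomes of \cite{NF15}: the unique solution $X^\circ$ if $d=0$, a Stein equation if no input remains, and a regular equation otherwise. In general, once $d$ is known, $X^\circ$ and $V$ can be computed from $\Sigma_0,\dots,\Sigma_{\tau-1}$. In filtering these are finitely many past coefficients.
}\end{remark}

From now on, $F$, $G$, $H$ and $\Phi$ keep the meaning they have in this proof. For $\pi_0\in\real^d$, define $\pi_t$ for all $t\in\mathbb Z$ by $\pi_t=F_t\T\pi_{t+1}$. The costates that no input can influence form the subspace
\[
\cZ\defi\{\pi_0:\ G_t\pi_{t+1}=0\text{ for all }t\ge0\}.
\]

\begin{lemma}\label{lem4}
\begin{description}
\item{\bf (i)} $\cZ$ is $F^{-\top}$-invariant, and $G\cZ'=\{0\}$. The same subspace is obtained if ``$t\ge0$'' is replaced by ``$t<0$''.
\item{\bf (ii)} $\cC=(V\cZ)^\perp$ and $A\cC+\ima B\subseteq\cC'$.
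\end{description}
\end{lemma}
\begin{proof}
(i) Clearly $F^{-\top}\cZ\subseteq\cZ'$. The subspace defined with $t<0$ satisfies the opposite inclusion. By Lemma \ref{lem2}, both are invariant. So both equal the subspace defined with all $t\in\mathbb Z$.

(ii) Every $(x,u)$ is the sum of a vector $(V\xi,Uv)$, with $\xi=V\T x$, and an element of $\cM$. Then $(V')\T(Ax+Bu)=\bar A\xi+\bar Bv$. For fixed $x$, every $v$ arises in this way. So $V\T$ maps the trajectories of $\Sigma$ from $x_0$ onto the trajectories of $\bar\Sigma$ from $V\T x_0$. Since $\cD\subseteq\cC$, we have $x_0\in\cC$ if and only if $V\T x_0$ can be steered to zero. The latter states form the subspace
\[
\sum_{t\ge0}(F_t\cdots F_0)^{-1}\ima\bar B_t=\cZ^\perp .
\]
This proves the first identity. For $\pi'\in\cZ'$ we have $\bar B\T\pi'=0$, so $(V'\pi')\T(Ax+Bu)=(VF\T\pi')\T x$. This vanishes for $x\in\cC$, which proves the inclusion.
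\end{proof}

\subsection{Reduction to constant coefficients}

By (\ref{graph}) and Lemma \ref{lem3}, solutions correspond to certain constant Lagrangian subspaces $L$. The difficulty is that $CL$ must be a graph at almost every point of $\Omega$. We show that it is enough to check this at one point, the same for all $L$. The tool is the monotonicity of the form $\xi\T\pi$, which also underlies the cone method of Wojtkowski \cite{Wo85}.

\begin{theorem}\label{th2}
There are constant symplectic matrices $\Psi_1,\dots,\Psi_k\in\real^{2d\times2d}$, with $k\le4d^2$, and a random symplectic matrix $C=\left[\begin{smallmatrix}C_{11}&C_{12}\\ C_{21}&C_{22}\end{smallmatrix}\right]$ with the following property. The formula
\begin{equation}\label{lft}
X=X^\circ+V\,(C_{21}+C_{22}\,\Xi)(C_{11}+C_{12}\,\Xi)^{-1}V\T
\end{equation}
defines a bijection from the constant symmetric matrices $\Xi\in\real^{d\times d}$ that satisfy the algebraic Riccati equations
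\begin{equation}\label{const}
[\,\Xi\;\;-I\,]\;\Psi_j\begin{bmatrix}I\\ \Xi\end{bmatrix}=0,\qquad j=1,\dots,k,
\end{equation}
onto the set of all solutions for $\Sigma$. It is a homeomorphism for the topology of convergence in probability. In particular, the set of solutions has finitely many connected components and dimension at most $d(d+1)/2$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem3} to $\Phi$ in the symplectic group, obtaining $\mathsf H$ and $C$. By Lemma \ref{lem4} and (\ref{ham}), the subspace $\{0\}\times\cZ$ is $\Phi$-invariant. So it equals $CZ$ for a constant subspace $Z$. Let $\cY$ be the compact set of $\mathsf H$-invariant Lagrangian subspaces. We claim that, outside a single null set,
\begin{equation}\label{vertical}
CL\cap(\{0\}\times\real^d)=C(L\cap Z)\qquad\text{for all }L\in\cY .
\end{equation}

Let $q(\xi,\pi)\defi\xi\T\pi$. By (\ref{ham}),
\begin{equation}\label{diss}
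q(\xi',\pi')=q(\xi,\pi)-\xi\T H\xi-(\pi')\T G\pi' .
\end{equation}
Let $\nu(L)$ be the number of negative squares of $q$ on $CL$. Since $\Phi CL=C'L$, formula (\ref{diss}) gives $\nu(L)\le\nu'(L)$ for all $L\in\cY$.

The function $\nu$ is lower semicontinuous in $(C,L)$. Choose a countable family of compact subsets of $\cY$ such that every open set is a union of members. For each member, the minimum of $\nu$ over it is a random variable with $f\le f'$, and so it is constant. By semicontinuity, $\nu(L)$ is the largest of these minima over the members that contain $L$. Thus, outside a single $\theta$-invariant null set, $\nu(L)=\nu'(L)$ for all $L\in\cY$.

Work outside this set, and let $z=(0,\pi)\in CL$. Since $CL$ is Lagrangian, the bilinear form of $q$ on $CL$ takes the value $\xi\T\tilde\pi$ on the vectors $(\xi,\pi)$ and $(\tilde\xi,\tilde\pi)$. So $z$ lies in its radical. Let $\cS\subseteq CL$ be a subspace of dimension $\nu(L)$ on which $q$ is negative definite, and write $\Phi z=(\xi',\pi')$. If $G\pi'\ne0$, then (\ref{diss}) shows that $q\circ\Phi$ is negative definite on $\cS\oplus\real z$. This would give $\nu'(L)>\nu(L)$. Hence $G\pi'=0$, and $\Phi z=(0,F^{-\top}\pi)\in C'L$. Repeating the argument at all later times gives $\pi\in\cZ$. This proves one inclusion in (\ref{vertical}), and the other is obvious.

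Fix a point $\omega_0$ outside the null set. Replace $C$ by $C\,C(\omega_0)^{-1}$, and transform $\mathsf H$, $Z$ and $\cY$ accordingly. Then $C(\omega_0)=I$. By (\ref{vertical}), for $L\in\cY$,
\[
L\text{ is a graph}\iff L\cap Z=\{0\}\iff CL\text{ is almost surely a graph}.
\]
Lagrangian graphs are the graphs of symmetric matrices. So (\ref{graph}) and Lemma \ref{lem3} show that $\gr\Delta=C\gr\Xi$ is a bijection between the solutions $\Delta$ and the symmetric $\Xi$ whose graph is $\mathsf H$-invariant. Together with (\ref{split}), this is (\ref{lft}). Choose $\Psi_1,\dots,\Psi_k\in\mathsf H$ forming a basis of the linear span of $\mathsf H$. Then $\mathsf H$-invariance of $\gr\Xi$ is exactly (\ref{const}).

Convergence of a sequence of matrices $\Xi$ gives almost sure convergence of the corresponding $\Delta$. The converse follows from $\gr\Xi=C^{-1}\gr\Delta$ by passing to almost surely convergent subsequences. The last assertion holds for every real algebraic set of symmetric $d\times d$ matrices.
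\end{proof}

\subsection{Explicit parameterizations}

Fix a solution $Y$ for $\bar\Sigma$, and define
\[
F_Y\defi(I+GY')^{-1}F,\qquad G_Y\defi(I+GY')^{-1}G=\bar B\bar R_Y^{-1}\bar B\T .
\]
By Theorem \ref{th1}(iii), $G_Y\ge0$ and $\ker G_Y=\ker G$. For $\eta=\eta_0\in\real^d$, define $\eta_t$ for all $t\in\mathbb Z$ by $\eta_t=(F_Y)_t\T\eta_{t+1}$. Consider the two Gramians
\[
W^+(\eta)\defi\sum_{t\ge0}\eta_{t+1}\T(G_Y)_t\,\eta_{t+1},\qquad
W^-(\eta)\defi\sum_{t<0}\eta_{t+1}\T(G_Y)_t\,\eta_{t+1},
\]
with values in $[0,\infty]$. Let $\cW^\pm$ be the subspace on which $W^\pm$ is finite.\footnote{It is measurable, being the image of $\lim_N(I+W_{(N)})^{-1}$, where $W_{(N)}$ is the matrix of the $N$-th partial sum.} It is $F_Y^{-\top}$-invariant. The matrices $F_Y\T$ and $F\T$ agree on $\ker G$. So, by Lemma \ref{lem4}, $\cZ$ is also $F_Y^{-\top}$-invariant, and each of $W^+$ and $W^-$ vanishes exactly on $\cZ$.

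Let $\mathfrak E^\pm$ be the family of $F_Y^{-\top}$-invariant random subspaces $\cE\subseteq\cW^\pm$ with $\cE\cap\cZ=\{0\}$. For such a subspace, define the matrix $D^\pm_\cE\ge0$ by
\begin{equation}\label{DE}
\xi\T D^\pm_\cE\,\xi\defi\max_{\eta\in\cE}\,\big(2\eta\T\xi-W^\pm(\eta)\big).
\end{equation}
Its image is $\cE$. Hence $D^\pm_\cE\le D^\pm_{\tilde\cE}$ if and only if $\cE\subseteq\tilde\cE$. Finally, let $\mathfrak S$ be the cone of random matrices satisfying
\begin{equation}\label{stein}
\Gamma=F\T\Gamma'F,\qquad G\,\Gamma'=0,\qquad\Gamma\ge0 .
\end{equation}

\begin{theorem}\label{th3}
The solutions $\Delta\ge Y$ for $\bar\Sigma$ are exactly the matrices $Y+\Gamma+D^+_\cE$ with $\Gamma\in\mathfrak S$ and $\cE\in\mathfrak E^+$. The solutions $\Delta\le Y$ are exactly the matrices $Y-\Gamma-D^-_\cE$ with $\Gamma\in\mathfrak S$ and $\cE\in\mathfrak E^-$. In both cases, $\Delta$ determines $\Gamma$ and $\cE$.
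\end{theorem}
\begin{proof}
We first turn the equation into a linear one, by a device that is classical for constant coefficients; see for instance \cite{AF18}. In the variable $\eta=\pi-Y\xi$, and in view of $Y=H+F\T Y'F_Y$, the relations (\ref{ham}) become
\[
\xi'=F_Y\xi-G_Y\eta',\qquad\eta=F_Y\T\eta'.
\]

A symmetric matrix $D$ corresponds bijectively to a pair $(\cS,\varphi)$, where $\cS=\ima D$ and $\varphi(\zeta,\eta)=\zeta\T D^\dagger\eta$ is a non-degenerate symmetric form on $\cS$. If $E$ is a basis matrix of $\cS$ with Gram matrix $\Lambda$ for $\varphi$, then $D=E\Lambda^{-1}E\T$. In particular, orthogonal direct sums of pairs correspond to sums of matrices. The graph of $D$ is
\[
\{(\xi,\eta):\ \eta\in\cS,\ \ \zeta\T\xi=\varphi(\zeta,\eta)\text{ for all }\zeta\in\cS\}.
\]
For $\zeta=F_Y\T\zeta'$ we have $(\zeta')\T\xi'=\zeta\T\xi-(\zeta')\T G_Y\eta'$. Hence (\ref{graph}) shows that $Y+D$ is a solution if and only if
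\begin{equation}\label{lin}
\cS=F_Y\T\cS',\qquad\varphi(F_Y\T\zeta',F_Y\T\eta')=\varphi'(\zeta',\eta')+(\zeta')\T G_Y\eta'\quad\text{for all }\zeta',\eta'\in\cS'.
\end{equation}

Let $Y+D$ be a solution with $D\ge0$. Then $\varphi$ is an inner product. By (\ref{lin}), the map $F_Y^{-\top}:\cS\to\cS'$ has norm at most $1$. The subspace $\cS\cap\cZ$ is invariant. Let $\cE$ be its $\varphi$-orthogonal complement in $\cS$. The last term of (\ref{lin}) vanishes for $\zeta'\in\cZ'$, so $\cE$ is invariant too.

A non-zero $\eta\in\cE$ is not in $\cZ$. So $W^+(\eta)>0$, and $\eta$ is strictly shortened at some time. Lemma \ref{lem2}(ii) gives $\varphi_t(\eta_t,\eta_t)\to0$ as $t\to\infty$. Summing (\ref{lin}) over $t\ge0$, we find $\varphi(\eta,\eta)=W^+(\eta)$ on $\cE$. Thus $\cE\in\mathfrak E^+$ and $D=\Gamma+D^+_\cE$, where $\Gamma$ is the matrix of the pair $(\cS\cap\cZ,\varphi)$. For this pair, (\ref{lin}) is equivalent to (\ref{stein}).

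Conversely, let $\Gamma\in\mathfrak S$ and $\cE\in\mathfrak E^+$. By (\ref{stein}), $\ima\Gamma\subseteq\cZ$. So $D=\Gamma+D^+_\cE$ corresponds to the orthogonal direct sum of the pairs of $\Gamma$ and $D^+_\cE$. Each of them satisfies (\ref{lin}), and the cross terms vanish because $G_Y\cZ'=\{0\}$. Hence $Y+D$ is a solution. The construction above, applied to this $D$, returns $\Gamma$ and $\cE$. This gives uniqueness.

If $D\le0$, then $-\varphi$ is an inner product, and (\ref{lin}) says that $F_Y\T:\cS'\to\cS$ has norm at most $1$. The same proof applies with time reversed and with $W^-$ in place of $W^+$.
\end{proof}

The first corollary needs no assumption beyond (\ref{popov}). It extends to the present setting the decomposition found by Wimmer \cite{Wim96} for constant regular equations.

\begin{corollary}\label{cor1}
A positive semidefinite solution exists if and only if the sequence $\cR^N(0)$ is almost surely bounded. In this case, $X^*\defi\lim_N\cR^N(0)$ is the smallest one. If $Y$ is its reduced part, the positive semidefinite solutions are parameterized bijectively by
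\[
X=X^*+V(\Gamma+D^+_\cE)V\T,\qquad\Gamma\in\mathfrak S,\quad\cE\in\mathfrak E^+ .
\]
\end{corollary}
\begin{proof}
A solution $X\ge0$ satisfies $X=\cR^N(X_N)\ge\cR^N(0)$. If the sequence is bounded, its limit is a solution, by continuity of $\cR$ along monotone sequences. Now apply Theorem \ref{th3}.
\end{proof}

By (\ref{tele}) and (\ref{fact}), the feedback $u=-K_{X^*}x$ gives
\begin{equation}\label{closed}
0\le x_N\T X^*_Nx_N=x_0\T X^*x_0-J_N\le x_0\T\big(X^*-\cR^N(0)\big)x_0 .
\end{equation}
Together with (\ref{value}), this shows that $x_0\T X^*x_0$ is the minimum of $J_\infty$, and that this feedback attains it.

\begin{corollary}\label{cor2}
If $\Sigma$ is stabilizable, there is a largest solution $\Xmax\ge0$, and $\mathfrak S=\{0\}$. If $Y$ is the reduced part of $\Xmax$, all solutions are parameterized bijectively by
\[
X=\Xmax-VD^-_\cE V\T,\qquad\cE\in\mathfrak E^- .
\]
\end{corollary}
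\begin{proof}
For $\varepsilon>0$, replace $Q$ by $Q+\varepsilon I$. By stabilizability and Corollary \ref{cor1}, the new equation has a smallest positive semidefinite solution $X^\varepsilon$. Its closed-loop trajectories satisfy
\begin{equation}\label{eps}
J_\infty+\varepsilon\sum_{t\ge0}|x_t|^2=x_0\T X^\varepsilon x_0 .
\end{equation}
We have $X^\varepsilon=\cR((X^\varepsilon)')+\varepsilon I$. So, as $\varepsilon\downarrow0$, the matrices $X^\varepsilon$ decrease to a solution $\Xmax\ge0$.

Let $X$ be any solution. Since $\Pi_X\ge0$, identity (\ref{tele}) gives $x_0\T Xx_0\le J_N+x_N\T X_Nx_N$. Use the trajectory in (\ref{eps}), which tends to zero. By recurrence, $X_N$ is bounded along a subsequence. Hence $X\le X^\varepsilon$ for every $\varepsilon$, and so $X\le\Xmax$.

For $\Gamma\in\mathfrak S$, the matrix $\Xmax+V\Gamma V\T$ is a solution by Theorem \ref{th3}. So $\Gamma=0$. The parameterization now follows from the same theorem.
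\end{proof}

\subsection{The lattice of solutions}

For constant controllable data, the solutions are ordered like the invariant subspaces of one matrix. The next result identifies exactly what replaces this picture.

\begin{theorem}\label{th4}
\begin{description}
\item{\bf (i)} Let $\Sigma$ be null controllable. Then there are a largest solution $\Xmax$ and a smallest solution $\Xmin$, and $h\defi\rank(\Xmax-\Xmin)$ is deterministic. The ordered set of all solutions is isomorphic to the lattice of invariant subspaces of an algebra of constant real $h\times h$ matrices.
\item{\bf (ii)} Conversely, let $\mathfrak A$ be any algebra of real $h\times h$ matrices. There is a sequence of independent, identically distributed triples $\Sigma_t$, with finitely many values and with $\Omega$ their path space, whose solutions are exactly the constant orthogonal projectors onto the $\mathfrak A$-invariant subspaces. One can take $n=m=h$, $Q=S=0$, $R=I$, and $A$ and $B$ non-singular.
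\end{description}
\end{theorem}
\begin{proof}
(i) By Lemma \ref{lem4}, $\cZ=\{0\}$. So in Corollary \ref{cor2} the family $\mathfrak E^-$ consists of all invariant subspaces of $\cW^-$, and the parameterization reverses order. The choice $\cE=\cW^-$ gives $\Xmin$, and $h=\dim\cW^-$ is constant. In a random basis of $\cW^-$, the map $F_Y^{-\top}$ is a random element of $GL_h(\real)$. By Lemma \ref{lem3}, $\mathfrak E^-$ is isomorphic to the lattice of invariant subspaces of a group $\mathsf H$. Passing to orthogonal complements reverses the order again, and gives the invariant subspaces of the algebra spanned by the transposes of the elements of $\mathsf H$.

(ii) We may assume $I\in\mathfrak A$. Let $\mathfrak J$ be the radical of $\mathfrak A$. By Wedderburn's theorem, $\mathfrak A/\mathfrak J$ is a product of full matrix algebras over the real numbers, the complex numbers or the quaternions. It is spanned by the compact group $\mathsf K$ of its unitary elements. The preimage of $\mathsf K$ in $\mathfrak A$ is a group, since $\mathfrak J$ is nilpotent, and it spans $\mathfrak A$. Let the matrices $g_t$ be independent and uniformly distributed on a finite subset of this group that spans $\mathfrak A$. Choose a constant $c$ with $c^2g\T g\ge2I$, and put
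\[
A=c\,g\T,\qquad B=(AA\T-I)^{1/2}.
\]

{\em Step 1: the solutions are projectors.} No reduction takes place, and we have $F=A$, $G=AA\T-I$, $H=0$, $\cZ=\{0\}$ and $X^*=0$. For $Y=0$, the terms of $W^+$ are $|\eta_t|^2-|\eta_{t+1}|^2$, and $\eta_t\to0$ as $t\to\infty$. So $W^+(\eta)=|\eta|^2$. By Corollary \ref{cor1}, the positive semidefinite solutions are the orthogonal projectors onto the random subspaces with $\cE=g\,\cE'$. In particular, $\Xmax=I$.

For $Y=I$ we have $F_Y=A^{-\top}$ and $G_Y=I-F_YF_Y\T$. The same telescoping gives $W^-(\eta)=|\eta|^2$. So $\Xmin=0$, and there are no other solutions. It remains to show that $\cE=g\,\cE'$ forces $\cE$ to be constant.

{\em Step 2: isometric actions.} Suppose that the values of $g$ act by isometries on a Euclidean affine space, and that a random point $f$ satisfies $f=gf'$. Obtain $\tilde\omega$ from $\omega$ by resampling the coordinates with $t<0$. For every $N\ge0$,
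\[
|f(\omega)-f(\tilde\omega)|=|f(\theta^N\omega)-f(\theta^N\tilde\omega)| .
\]
The right-hand side tends to zero in probability, as one sees by approximating $f$ with functions of finitely many coordinates. So $f(\omega)=f(\tilde\omega)$. Letting $N\to-\infty$ gives the same conclusion when the coordinates with $t\ge0$ are resampled. Thus $f$ equals an independent copy of itself, and is constant.

{\em Step 3: filtered actions.} Call a linear representation of our group {\em layered} if it has an invariant filtration whose successive quotients carry invariant inner products. The subspaces $\mathfrak J^i\real^h$ show that $\real^h$ is layered, because the group acts on their quotients through $\mathsf K$. Tensor products and subrepresentations of layered representations are layered.

In a layered representation with filtration $\cS^0\supseteq\cS^1\supseteq\cdots$, a random vector with $f=gf'$ is constant. Indeed, suppose that $f$ is constant modulo $\cS^i$. Then $f$ modulo $\cS^{i+1}$ lies in a fixed coset of $\cS^i/\cS^{i+1}$. The values of $g$ preserve this coset and act on it by isometries. So Step 2 applies, and the claim follows by induction on $i$.

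Now let $\cE=g\,\cE'$ have dimension $k$. Consider the line $\wedge^k\cE$ in the layered representation $\wedge^k\real^h$. The smallest term of the filtration that contains this line is deterministic, by ergodicity. Let $v$ span the line and have unit norm modulo the next term. Then $v=\pm gv'$, so $f=v\otimes v$ satisfies $f=gf'$. Hence $f$ is constant, and so is $\cE$.
\end{proof}

\begin{remark}{\em
In part (i), the map $F_Y\T$ on $\cW^-$ has norm at most $1$ for the metric $W^-$. So it has Lyapunov exponents in $[-\infty,0)$ for this metric, by Lemma \ref{lem2}(ii), although the data need not have any moments. If these exponents are finite and distinct, the invariant subspaces are the sums of Oseledets lines \cite{Arn98}, and there are exactly $2^h$ solutions.
}\end{remark}

\subsection{Existence and attraction}

For part of this section we use the moment condition
\begin{equation}\label{mom}
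\mathbb E\,\log\big(1+\|A\|+\|B\|+\|\Pi\|\big)<\infty .
\end{equation}
It involves no inverse, and it holds for all bounded data.

\begin{theorem}\label{th5}
Let $\Sigma$ be stabilizable.
\begin{description}
\item{\bf (i)} For every random $P>0$, we have $\cR^N(P_N)\to\Xmax$ in probability.
\item{\bf (ii)} If (\ref{mom}) holds and $P>0$ is constant, the convergence is almost sure.
\item{\bf (iii)} If $\cV=\{0\}$, then $\Xmax$ is the only positive semidefinite solution, and $\cR^N(P)\to\Xmax$ almost surely for every constant $P\ge0$.
\end{description}
\end{theorem}
\begin{proof}
{\em Upper bound.} The trajectory in (\ref{eps}) gives
\[
x_0\T\cR^N(P_N)\,x_0\le x_0\T X^\varepsilon x_0+x_N\T P_Nx_N .
\]
The last term tends to zero in probability, and almost surely if $P$ is constant. Moreover, $X^\varepsilon\downarrow\Xmax$.

{\em Lower bound.} For $0\le c\le1$, concavity gives
\begin{equation}\label{conc}
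\cR^N(c\Xmax_N)\ge c\Xmax+(1-c)\,\cR^N(0).
\end{equation}
So $\cR^N(\frac12\Xmax_N)$ increases to a solution $X$ with $\frac12(\Xmax+X^*)\le X\le\Xmax$. The matrices $X-X^*$ and $\Xmax-X^*$ therefore have the same image. Since $\mathfrak S=\{0\}$, Corollary \ref{cor1} shows that this image determines the solution. Hence $X=\Xmax$.

It follows that, for some deterministic $\ell$, the event $\cR^\ell(\frac12\Xmax_\ell)\ge\frac34\Xmax$ has positive probability. On this event, concavity gives
\[
\cR^\ell(c\Xmax_\ell)\ge\psi(c)\,\Xmax,\qquad\psi(c)\defi c+\tfrac12\min\{c,1-c\}.
\]
As in Lemma \ref{lem2}, for large $N$ the interval $[0,N)$ contains $k\ge\kappa N$ disjoint windows that start at a visit to this event. Between the windows we use (\ref{conc}). With $b\defi\min\{1,\lambda_{\min}(P)/(1+\|\Xmax\|)\}$ we have $P\ge b\Xmax$, and therefore
\[
\cR^N(P_N)\ge\psi^{\circ k}(b_N)\,\Xmax .
\]
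The map $\psi$ multiplies $c$ by $3/2$ when $c\le1/2$, and halves $1-c$ otherwise. So the factor tends to $1$ whenever $N^{-1}\log b_N\to0$. This holds in probability, by stationarity, and (i) follows.

For (ii), let $f=\log(1+\|\Xmax\|)$. From $\Xmax\le Q+A\T(\Xmax)'A$ we get $f-f'\le\log(1+\|Q\|+\|A\|^2)$, which is integrable. By Birkhoff's theorem, $(f-f_N)/N$ has an almost sure limit in $[-\infty,\infty)$. The limit is zero, because it is zero in probability. So $N^{-1}\log b_N\to0$ almost surely.

For (iii), note that $\ker X^*=\cV=\{0\}$. Applying (i) with $P=X^*$ gives $X^*=\Xmax$. The convergence follows from $\cR^N(P)\ge\cR^N(0)$ and the upper bound.
\end{proof}

Part (iii) gives existence, uniqueness and convergence as in \cite{B93}, without invertibility or moment conditions.

We now turn to necessary and sufficient conditions. Let $\cS$ be a random subspace with $A\cS+\ima B\subseteq\cS'$. Along any trajectory, the orthogonal projection $y_t$ of $x_t$ onto $\cS_t^\perp$ obeys a recursion $y_{t+1}=\hat A_ty_t$ that does not involve the input, with $\|\hat A\|\le\|A\|$. Under (\ref{mom}), the Furstenberg--Kesten theorem \cite{Arn98} gives a deterministic limit
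\[
\gamma(\cS)\defi\lim_{N\to\infty}N^{-1}\log\|\hat A_{N-1}\cdots\hat A_0\|\in[-\infty,\infty).
\]
By Lemma \ref{lem4}, we may take $\cS=\cC$. We may also take $\cS=\cC+\cV$. Indeed, the kernels defining $\cV'$ are eventually constant, so (\ref{value}) shows that each $x\in\cV$ has an input with $Ax+Bu\in\cV'$.

The constant-coefficient models for the two parts below are the output stabilizability criterion of Geerts \cite{Ge88} and the theory of the strong solution \cite{dS86}.

\begin{theorem}\label{th6}
Assume (\ref{mom}).
\begin{enumerate}
\item A positive semidefinite solution exists if and only if $\gamma(\cC+\cV)<0$.
\item The following statements are equivalent:
\begin{description}
\item{\bf (i)} $\gamma(\cC)<0$;
\item{\bf (ii)} $\Sigma$ is stabilizable;
\item{\bf (iii)} $\cR^N(P)$ converges almost surely to one and the same random matrix for all constant $P>0$.
\end{description}
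\end{enumerate}
\end{theorem}
\begin{proof}
We begin with the second part. Assume (i). Choose deterministic $\ell$ and $c$ such that, with positive probability, every $x\in\cC$ can be steered to zero in $\ell$ steps by an input of norm at most $c|x|$. Let $t_1\ge0$ be the first visit to this event, and let $t_{k+1}$ be the first visit not earlier than $t_k+\ell$. At each time $t_k$, apply the input that cancels the component of the state in $\cC_{t_k}$. Use zero input otherwise. Then $x_{t_k}$ is the free response to $y_{t_{k-1}}$.

By Birkhoff's theorem, $t_{k+1}/t_k\to1$, and the sum of $\log(2+\|A_t\|+\|B_t\|)$ over $t_{k-1}\le t\le t_{k+1}$ is $o(t_k)$. Hence
\[
|x_t|+|u_t|\le e^{o(t_k)}\,|y_{t_{k-1}}|\qquad\text{for }t_k\le t<t_{k+1}.
\]
By (i), the right-hand side decays exponentially. Since $\|\Pi_t\|\le e^{o(t)}$, we obtain (ii). Theorem \ref{th5} shows that (ii) implies (iii).

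Assume (iii). By (\ref{value}), $|y_N|^2\le x_0\T(\cR^N(2I)-\cR^N(I))x_0$, which tends to zero. Apply Lemma \ref{lem2}(ii) to $\hat A$ with the random norm $\sup_{t\ge0}|y_t|$. This norm dominates the Euclidean one, so $\gamma(\cC)<0$. (That convergence to zero forces a negative exponent is known from \cite{BP92}.)

We now prove the first part, taking $\cS=\cC+\cV$. Suppose that $X^*$ exists. Since $\ker X^*=\cV$, the formula
\[
\|y\|_*^2\defi\min\{x\T X^*x:\ x\in y+\cS\}
\]
defines a norm on $\cS^\perp$. Apply (\ref{closed}) to a minimizer $x_0$. It shows that $\hat A$ has norm at most $1$ and that $\|y_N\|_*\to0$. By Lemma \ref{lem2}(ii), the decay is exponential. By recurrence, at infinitely many times the norm $\|\cdot\|_*$ dominates a fixed multiple of the Euclidean norm. So $\gamma(\cS)<0$.

Conversely, suppose that $\gamma(\cS)<0$. Let $E$ be the orthogonal projector onto $\cV^\perp$, and consider $\tilde\Sigma=(E'A,E'B;\Pi)$. Since $\cR^N(0)=E\,\cR^N(0)\,E$, induction on $N$ shows that $\tilde\Sigma$ has the same sequence $\cR^N(0)$ as $\Sigma$.

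Let $\tilde\cC$ be the subspace of states that $\tilde\Sigma$ can steer to zero. It contains $\cV$, which is steered to zero in one step. It then contains $\cC$, by induction on the steering time, because $E'$ changes a vector only by an element of $\cV'\subseteq\tilde\cC'$. So the dynamics of $\tilde\Sigma$ modulo $\tilde\cC$ is a quotient of the dynamics of $\Sigma$ modulo $\cS$, and its exponent is negative. By the second part, $\tilde\Sigma$ is stabilizable. Thus $\cR^N(0)$ is bounded, and Corollary \ref{cor1} applies.
\end{proof}

\section{Examples}

\begin{example}\label{ex1}{\em
Consider a double integrator with a free but unreliable actuator:
\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B_t=\begin{bmatrix}0\\ \beta_t\end{bmatrix},\qquad Q=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad S=0,\qquad R=0,
\]
where the $\beta_t\in\{0,1\}$ are fair coin tosses. If $\beta_0=\beta_1=1$, the state can be steered to zero at time $2$ without affecting $J_2$. Then $\cR^2(P)=\hat P\defi\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$ for every $P\ge0$. Hence $d=0$.

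By Theorem \ref{th1} there is exactly one symmetric solution. It is $X=\cR^s(\hat P)$, where $s\ge0$ is the first time with $\beta_s=\beta_{s+1}=1$. The time $\tau$ is unbounded, because the rank stays equal to $2$ along an initial run of zeros. The frozen equation with $\beta=0$ has no solution, since its $(1,1)$ entry reads $X_{11}=X_{11}+1$.
}\end{example}

\begin{example}\label{ex2}{\em
Let $n=m=1$, $A=0$ and $B=1$. Let the stage cost be $w_t(2x+u)^2$, where the weights $w_t\in(0,1]$ are independent and identically distributed. The data are bounded and null controllable. We have $F=-2$, $G=1/w$ and $H=0$, and the equation is
\[
X=\frac{4wX'}{w+X'} .
\]
By Theorem \ref{th1}(iii), $w+X'>0$. So the sign of a solution is constant, and Theorem \ref{th3} with $Y=0$ gives all solutions. Here $W^-(1)=\infty$ and
\[
W^+(1)=\sum_{t\ge0}\frac{4^{-t-1}}{w_t}.
\]
By the Borel--Cantelli lemmas, this series converges if and only if $\mathbb E\log w>-\infty$. In that case there are two solutions, $0$ and $1/W^+(1)$. Otherwise $X=0$ is the only solution. It is then maximal, although its closed-loop matrix is the constant $-2$. The zero solution has the same closed loop in both cases, so its Lyapunov exponent cannot replace the subspaces $\cW^\pm$.
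}\end{example}

\begin{example}\label{ex3}{\em
Let $\mathcal P$ be the subset of real projective space defined by finitely many forms of a common degree $e\ge2$. We combine Theorem \ref{th4}(ii) with a construction of Reineke \cite{Re13}. Let $\mathcal F_e$ be the space of forms of degree $e$ in the variables $z$. The value at $a$ of each defining form is a linear function of $(a\T z)^e\in\mathcal F_e$. Let $\mathcal F\subseteq\mathcal F_e$ be the common kernel of these linear functions.

On $\mathcal F\oplus\mathcal F_{e-1}$, let $\mathfrak A$ be generated by the projection onto $\mathcal F$ and the maps $(f,\tilde f)\mapsto(0,\partial f/\partial z_i)$. Every invariant subspace has the form $L_1\oplus L_2$. Those with $\dim L_1=\dim L_2=1$ correspond to the lines of forms in $\mathcal F$ whose partial derivatives span a line. These forms are the multiples of $(a\T z)^e$ with $[a]\in\mathcal P$. Thus $\mathcal P$ is homeomorphic to an open and closed part of the solution set of a regular, controllable equation with independent, finitely valued coefficients.
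}\end{example}

\section*{Concluding remarks}

For stationary ergodic coefficients with positive semidefinite Popov matrix, the generalized Riccati equation reduces first to a regular equation and then to finitely many algebraic equations with constant coefficients. The positive semidefinite solutions are given by explicit formulas, as are all symmetric solutions when the system is stabilizable. Two questions are left open. One is to compute the constant equations (\ref{const}) from the law of the coefficients. The other is to decide directly from the data whether a symmetric solution exists when no positive semidefinite one does.

\end{document}
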